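# Elementary proofs, with a scale correction, for the adaptive reweighted estimator of multivariate location and scatter

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives elementary proofs of the two main results on Gervini's adaptive reweighted estimator. The first is its finite-sample breakdown bound, for samples in general position and initial estimators satisfying a coverage condition, with breakdown of scatter defined through eigenvalues. The second is its asymptotic expansion, for consistent initial estimators and smooth elliptical densities. The expansion is obtained by enclosing an ellipsoid between two finite unions of sectors, so that Doob's inequality takes the place of empirical process theory. The location expansion holds as originally stated. The scatter expansion does not: it lacks a scalar term, which we identify and show to be necessary. At the normal model, with $n^{1/2}$-consistent initial estimators, dividing the scatter estimator by a consistency factor restores full efficiency.

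*AMS subject classification:* 62H12, 62F35.

*Key words and phrases:* adaptive threshold, asymptotic expansion, breakdown point, maximal inequality, reweighting.

## 1 Introduction

Robust estimators of multivariate location and scatter are usually followed by a reweighting step. Observations with large Mahalanobis distances are discarded, and the mean and covariance of the others are reported [11]. For a fixed threshold, Lopuhaä and Rousseeuw [10] showed that this step preserves the breakdown point, and Lopuhaä [9] derived its asymptotic expansion.

A fixed threshold rejects a fixed share of good observations. Gervini [6], extending a regression method of Gervini and Yohai [7], therefore let the data choose the threshold. His central claim is that high breakdown point and full efficiency at the normal model can then be had together. It rests on his Theorem 1, a breakdown bound, and his Theorem 3, an asymptotic expansion.

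The expansion is the hard part. The only proof we know of, that of [6], uses Vapnik–Chervonenkis classes, the Glivenko–Cantelli and Donsker theorems for such classes, and Lopuhaä's expansion of weighted moments [9, Lemma 3.1]. Related results for regression with varying cut-offs also rest on empirical process theory [8].

The proof given here uses none of these tools. Cut space into finitely many narrow cones. Within each cone, a nearly spherical ellipsoid lies between two balls whose radii differ by a small fraction of the error of the initial estimators. Only the radius then varies, and Doob's inequality controls the sampling error. The same two radii give the linear term of the expansion. For the breakdown bound, we observe that the retained distances never exceed a constant that is free of the data, after which the fixed-threshold argument of [10] applies.

The ingredients have precedents. Monotone bounds on a finite grid go back at least to Bickel's work on one-step estimators [1]. Enclosing a set by approximating its boundary is standard in entropy calculations [4]. Einmahl and Khmaladze [5] study empirical processes near the boundary of a general convex body.

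Theorem 3 of [6] cannot be proved exactly as written, because its scatter part is false. With hard-rejection weights, normal data and $n^{1/2}$-consistent initial estimators, the reweighted scatter estimator is not even $n^{1/2}$-consistent (Corollary 1). We prove the corrected theorem for all the weight functions, initial estimators and distributions of the original statement. Two conventions that the breakdown proof in [6] uses implicitly are made explicit in Sections 2 and 3. All comparisons refer to the manuscript of [6] dated July 30, 2002. Proofs are in the Appendix.

## 2 The estimator

Let $x_1,\dots,x_n$ be a sample in $\mathbb R^p$, and let $(t_{0n},V_{0n})$ be initial estimators with $V_{0n}$ positive definite. Write $d^2(x,t,V)=(x-t)'V^{-1}(x-t)$ and $d_i^2=d^2(x_i,t_{0n},V_{0n})$. Denote by $G_n$ the empirical distribution function of the $d_i^2$, and by $G_p$ the $\chi^2_p$ distribution function. For a fixed $\eta>0$, put

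$$
\alpha_n=\sup_{u\ge\eta}\{G_p(u)-G_n(u)\}^+,\qquad c_n=\max\{\eta,\ G_n^{-1}(1-\alpha_n)\},\tag{1}
$$

where $G_n^{-1}(y)=\inf\{u:G_n(u)\ge y\}$.

The maximum in (1) does not appear in [6], where $c_n>\eta$ is taken to be automatic. It is automatic unless every $d_i^2$ is at most $\eta$, and the maximum only settles that case. The asymptotic results of Section 4 hold, with the same proofs, if the maximum is dropped from both (1) and (5).

The weights are $w_{in}=w(d_i^2/c_n)$, where:

**(W)** $w:[0,\infty)\to[0,1]$ is non-increasing, positive on $[0,1)$ and zero on $[1,\infty)$, with $w(0)=1$.

Hard rejection is the case $w(u)=I(u<1)$. The reweighted estimators are

$$
t_{1n}=\frac{\sum_i w_{in}x_i}{\sum_i w_{in}},\qquad
V_{1n}=\frac{\sum_i w_{in}(x_i-t_{1n})(x_i-t_{1n})'}{\sum_i w_{in}}.\tag{2}
$$

## 3 Global robustness

Let $\mathcal X_m$ be the set of samples obtained from $\mathbf X=(x_1,\dots,x_n)$ by replacing at most $m$ points. Write $\lambda_1$ and $\lambda_p$ for the largest and smallest eigenvalues. The breakdown point $\varepsilon^*(t_n,\mathbf X)$ is the least $m/n$ for which $t_n$ is unbounded on $\mathcal X_m$. Likewise, $\varepsilon^*(V_n,\mathbf X)$ is the least $m/n$ for which $\lambda_1(V_n)$ or $1/\lambda_p(V_n)$ is unbounded on $\mathcal X_m$. We use the conditions of [6]:

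**(GP)** $n\ge p+1$, and no $p+1$ points of $\mathbf X$ lie on a hyperplane.

**(E)** There are $0<c<\sqrt\eta$ and $k\ge p+1$ such that, in every sample, at least $k$ points have $d_i^2\le c^2$.

**Theorem 1** *Assume (W), (GP) and (E). If $m\le k-p-1$ and both $t_{0n}$ and $\lambda_1(V_{0n})$ are bounded on $\mathcal X_m$, then so are $t_{1n}$, $\lambda_1(V_{1n})$ and $1/\lambda_p(V_{1n})$. In particular,*

$$
\min\{\varepsilon^*(t_{1n},\mathbf X),\varepsilon^*(V_{1n},\mathbf X)\}\ \ge\ \min\{\varepsilon^*(t_{0n},\mathbf X),\varepsilon^*(V_{0n},\mathbf X),(k-p)/n\}.
$$

For $k=\lfloor(n+p+1)/2\rfloor$, the last term equals Davies's upper bound for affine equivariant scatter estimators [3].

**Remark.** In [6], breakdown of scatter is defined through the condition number alone, but the proof uses the boundedness of $\lambda_1(V_{0n})$. This is needed. Rescaling $V_{0n}$ so that $\max_i d_i^2=c^2$ preserves the condition number and (E), yet a single outlier then carries $t_{1n}$ away. The conclusion of Theorem 1 does bound the condition number of $V_{1n}$.

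## 4 Asymptotics under elliptical models

Let $X_1,X_2,\dots$ be independent with density

$$
|\Sigma|^{-1/2}h\big(d^2(x,\mu,\Sigma)\big).\tag{3}
$$

Let $G$ be the distribution function of $d^2(X_1,\mu,\Sigma)$. The distance $d(X_1,\mu,\Sigma)$ has density

$$
g(r)=\frac{2\pi^{p/2}}{\Gamma(p/2)}\,h(r^2)\,r^{p-1}.\tag{4}
$$

We begin with the limit of the threshold, which may be infinite.

**Lemma 1** *Suppose that $t_{0n}\to\mu$ and $V_{0n}\to\gamma\Sigma$ in probability, with $\gamma>0$, and that $G$ is strictly increasing on its support. Then $\alpha_n\to\alpha_0$ and $c_n\to c_0$ in probability, where*

$$
\alpha_0=\sup_{u\ge\eta}\{G_p(u)-G(\gamma u)\}^+<1,\qquad c_0=\max\{\eta,\ G^{-1}(1-\alpha_0)/\gamma\}.\tag{5}
$$

If $c_0=\infty$, then $\alpha_0=0$. Thus $1-G(\gamma u)\le1-G_p(u)$ for $u\ge\eta$, and all moments of $X_1$ are finite.

Written in terms of $g$, the coefficients of [6] and [9] are

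$$
\begin{aligned}
a_1(u)&=\int_0^\infty w(r^2/u)\,g(r)\,dr, &
a_2(u)&=\frac1p\int_0^\infty w(r^2/u)\,\{rg(r)\}'\,dr,\\
a_3(u)&=\frac1p\int_0^\infty w(r^2/u)\,r^2g(r)\,dr, &
a_4(u)&=\frac1{p(p+2)}\int_0^\infty w(r^2/u)\,\{r^3g(r)\}'\,dr.
\end{aligned}
$$

Here $w(r^2/\infty)$ means $w(0+)$. We also put $\kappa(u)=a_3(u)/a_1(u)$, and we assume:

**(H)** $h$ is continuously differentiable and, if $c_0=\infty$, then $r^3g(r)\to0$ as $r\to\infty$.

The second clause is implicit in [6], since it says exactly that the integral $a_4(\infty)$ converges. Indeed, convergence means that $r^3g(r)$ has a finite limit, and the limit must be zero because $\int r^2g(r)\,dr<\infty$. In that case $a_2(\infty)=a_4(\infty)=0$.

The error of the initial estimators enters through

$$
\Delta_n=\gamma^{-1}V_{0n}-\Sigma,\qquad \theta_n=\tfrac12\operatorname{tr}(\Sigma^{-1}\Delta_n),\qquad e_n=n^{-1/2}+\|t_{0n}-\mu\|+\|\Delta_n\|,
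$$

where matrices carry the operator norm. No rate of convergence is assumed for $e_n$, and $o_P(e_n)$ means $e_n\,o_P(1)$.

**Theorem 2** *Assume (W), (H) and the conditions of Lemma 1. Write $a_j=a_j(\gamma c_0)$ and $w_i=w(d^2(X_i,\mu,\Sigma)/(\gamma c_0))$. Whether $c_0$ is finite or infinite,*

$$
t_{1n}=\mu+\frac{a_2}{a_1}(t_{0n}-\mu)+\frac1{na_1}\sum_{i=1}^n w_i(X_i-\mu)+o_P(e_n)\tag{6}
$$

*and*

$$
\begin{aligned}
V_{1n}={}&\Big(\frac{a_3}{a_1}+\xi_n\Big)\Sigma+\frac{a_4}{a_1}(\theta_n\Sigma+\Delta_n)\\
&+\frac1{na_1}\sum_{i=1}^n\{w_i(X_i-\mu)(X_i-\mu)'-a_3\Sigma\}+o_P(e_n),
\end{aligned}\tag{7}
$$

*where*

$$
\xi_n=\kappa(\gamma c_n)-\kappa(\gamma c_0)-\frac{a_3}{a_1^2}\Big(\frac1n\sum_{i=1}^n w_i-a_1+a_2\theta_n\Big)=o_P(1).
$$

**Remark.** Formula (6) is the location expansion of [6, Theorem 3], with an equivalent remainder. Formula (7) differs from the scatter expansion there in two ways.

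First, [6] has $2\Sigma^{-1/2}\{(V_{0n}/\gamma)^{1/2}-\Sigma^{1/2}\}\Sigma$ in place of $\Delta_n$. The two agree to first order when $V_{0n}$ and $\Sigma$ commute, for instance when $\Sigma=\mathrm I$. In general the former is not symmetric.

Second, $\xi_n$ is missing in [6]. It is lost when the threshold and the average weight are replaced by their limits in a term of order one. This correction concerns only scale: up to $o_P(e_n)$, including $\xi_n$ multiplies the right side of (7) by the scalar $1+a_1\xi_n/a_3$. It therefore leaves the expansion of the shape of $V_{1n}$ unchanged.

### 4.1 The normal model

**Corollary 1** *Let the sample be $N_p(\mu,\Sigma)$, with sample mean $\bar X_n$ and sample covariance $S_n$. Assume (W), and let $t_{0n}-\mu$ and $V_{0n}-\Sigma$ be $O_P(n^{-1/2})$. Then:*

1. *$t_{1n}=\bar X_n+o_P(n^{-1/2})$ and $V_{1n}/\kappa(c_n)=S_n+o_P(n^{-1/2})$.*
2. *For hard-rejection weights, $n^{1/2}(V_{1n}-\Sigma)$ is not bounded in probability. Hence (7) is false without $\xi_n$.*

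For hard rejection, $1/\kappa(c_n)=G_p(c_n)/G_{p+2}(c_n)$ is the usual consistency factor [2], evaluated at the adaptive threshold. For any $w$ satisfying (W), the normal-model function $\kappa$ lies between $a_3(\eta)$ and $1/a_1(\eta)$ on $[\eta,\infty)$. So the efficient pair $(t_{1n},V_{1n}/\kappa(c_n))$ also satisfies Theorem 1.

## A Proofs

**Proof of Theorem 1** Take any sample in $\mathcal X_m$. We claim that

$$
w_{in}>0\quad\Longrightarrow\quad d_i^2\le M:=\max\{\eta,\ G_p^{-1}(1-1/n)\}.
$$

(This is the extreme case of the quantile inequalities that are summed in [6], and it is the only one needed.) Suppose that $\eta<d_i^2<c_n$. Then $G_n(d_i^2)<1-\alpha_n$. Letting $u\uparrow d_i^2$ in $G_p(u)\le G_n(u)+\alpha_n$ gives

$$
G_p(d_i^2)\le G_n(d_i^2)-1/n+\alpha_n<1-1/n,
$$

which proves the claim. Every point of positive weight thus lies within $\{M\lambda_1(V_{0n})\}^{1/2}$ of $t_{0n}$. This bounds $t_{1n}$ and $\lambda_1(V_{1n})$.

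The lower bound is as in [10] and [6]. By (E), and since $k-m\ge p+1$ and $c_n\ge\eta$, some set $J$ of $p+1$ original points has weights at least $w(c^2/\eta)>0$. Let $\bar x_J$ be their mean. Since $\sum_i w_{in}\le n$,

$$
V_{1n}\ \ge\ \frac{w(c^2/\eta)}{n}\sum_{j\in J}(x_j-\bar x_J)(x_j-\bar x_J)'
$$

in the positive semidefinite order. The right side is positive definite by (GP), and there are only finitely many sets $J$. □

**Notation for the remaining proofs.** Applying $x\mapsto\Sigma^{-1/2}(x-\mu)$ to the data, and the corresponding map to the initial estimators, leaves the weights unchanged. So we take $\mu=0$ and $\Sigma=\mathrm I$, and we abbreviate $t_{0n},\Delta_n,\theta_n$ to $t,\Delta,\theta$.

Let $P$ be the law of $X_1$ and $P_n$ the empirical measure, and write $P(\varphi;A)=\int_A\varphi\,dP$. In polar coordinates $x=r\omega$, the measure $P$ is $g(r)\,dr\,\sigma(d\omega)$, where $\sigma$ is the uniform probability on the unit sphere.

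Put $D(x)=d(x,t,\mathrm I+\Delta)$, so that $D(X_i)^2=\gamma d_i^2$. Let $B(r)=\{\|x\|<r\}$. Let $\mathcal E(r)$ be either $\{D<r\}$ or $\{D\le r\}$; the bounds below hold for both. Since $x=t+(\mathrm I+\Delta)^{1/2}z$ with $\|z\|=D(x)$, we have $\big|\|x\|-D(x)\big|<e_n\{1+D(x)\}$. Hence, when $e_n\le1$,

$$
B\big(r-e_n(1+r)\big)\subset\mathcal E(r)\subset B\big(r+e_n(1+r)\big)\qquad\text{for all }r\ge0.\tag{8}
$$

We need one standard maximal inequality.

**Lemma 2** *Let $P\psi^2<\infty$ and $M_n(r)=n^{1/2}(P_n-P)(\psi;B(r))$ for $0\le r\le\infty$. Then $E\sup_r|M_n(r)|\le4(P\psi^2)^{1/2}$. Moreover, $M_n(\rho_n)-M_n(\rho)=o_P(1)$ for any random radii $\rho_n$ converging in probability to a constant $\rho\in[0,\infty]$.*

**Proof** Subtract an independent copy of the sample and insert independent random signs $\epsilon_i$ (symmetrization, [12, Lemma 2.3.1]). This gives

$$
E\sup_r|M_n(r)|\le 2n^{-1/2}E\sup_r\Big|\sum_i\epsilon_i\psi(X_i)I(\|X_i\|<r)\Big|.
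$$

Given the sample, ordered by $\|X_i\|$, these are partial sums of independent centered variables. By Doob's $L^2$ inequality, their largest absolute value has conditional mean at most $2\{\sum_i\psi(X_i)^2\}^{1/2}$. Jensen's inequality now gives the first assertion.

Apply it to $\psi(x)I(\|x\|\in N)$, where $N$ is an interval neighborhood of $\rho$ in $[0,\infty]$. We get

$$
E\sup_{r\in N}|M_n(r)-M_n(\rho)|\le8\,P(\psi^2;\|x\|\in N)^{1/2},
$$

which tends to zero as $N$ shrinks to $\rho$. □

**Proof of Lemma 1** By (8), Lemma 2 with $\psi=1$, and the continuity of $G$ on $[0,\infty]$, we have $\sup_u|G_n(u)-G(\gamma u)|=o_P(1)$. So $\alpha_n\to\alpha_0$. Also $\alpha_0<1$, because $G_p(u)-G(\gamma u)$ is continuous, is less than one, and vanishes at infinity.

Put $q_n=G_n^{-1}(1-\alpha_n)$ and $q=G^{-1}(1-\alpha_0)/\gamma$. For fixed $u$, the following conclusions hold with probability tending to one.

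- If $u<q$, then $G(\gamma u)<1-\alpha_0$, so $q_n>u$.
- If $u>q$ and $\alpha_0>0$, then $G(\gamma u)>1-\alpha_0$ by strict monotonicity, so $q_n\le u$.
- If $u>q$ and $\alpha_0=0$, then $\|X_i\|^2\le\gamma q$ for all $i$. By (8), $G_n(u)=1$, so $q_n\le u$.

Thus $q_n\to q$, and therefore $c_n\to c_0$. □

The next lemma is the main step. For continuous $\varphi$, define

$$
L(\varphi,r)=g(r)\int\varphi(r\omega)\Big(\omega't+\frac r2\,\omega'\Delta\omega\Big)\sigma(d\omega),\qquad
\Phi(r)=(1+r)\,g(r)\max_{\|\omega\|=1}|\varphi(r\omega)|.
$$

Note that $L(\varphi,0)=0$. We set $L(\varphi,\infty)=\Phi(\infty)=0$ and $0\cdot\infty=0$.

**Lemma 3** *Let $g$ and $\varphi$ be continuous, with $P\varphi^2<\infty$ and $\Phi(r)\to0$ as $r\to\infty$. Suppose that $e_n\to0$ and that finite random radii $r_n$ converge to $r_0\in(0,\infty]$, both in probability. For $0\le s\le1$, put*

$$
Z_n(s)=P_n\big(\varphi;\mathcal E(sr_n)\big)-P\big(\varphi;B(sr_n)\big)-(P_n-P)\big(\varphi;B(sr_0)\big)-L(\varphi,sr_0).
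$$

*Then $\sup_s|Z_n(s)|=O_P(e_n)$, and $Z_n(s)=o_P(e_n)$ for each $s$.*

**Proof** Splitting $\varphi$ into positive and negative parts, we may assume $\varphi\ge0$.

When $e_n\le1/2$, the $P$-integral of $\varphi$ between the two balls in (8) is at most $4e_n\sup\Phi$. Also $|L(\varphi,r)|\le e_n\sup\Phi$. By Lemma 2, $(P_n-P)(\varphi;B(r))=O_P(n^{-1/2})$ uniformly in $r$. These three bounds give the first assertion.

Since $\mathcal E(0)\subset\{t\}$ almost surely holds at most one observation, $Z_n(0)=O_P(1/n)$. Now fix $s>0$ and put $\rho_n=sr_n$ and $\rho=sr_0$. Along the ray $x=r\omega$,

$$
D(r\omega)^2=\{1-\omega'\Delta\omega+O(e_n^2)\}\,r^2-2\{\omega't+O(e_n^2)\}\,r+O(e_n^2).
$$

With probability tending to one, the origin is interior to $\mathcal E(\rho_n)$. By the quadratic formula, the ray then leaves $\mathcal E(\rho_n)$ at the radius

$$
\rho_n+\ell(\omega)+(1+\rho_n)\,O_P(e_n^2),\qquad \ell(\omega)=\omega't+\frac{\rho_n}2\,\omega'\Delta\omega,\tag{9}
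$$

uniformly in $\omega$. On the sphere, $e_n(1+\rho_n)$ bounds both $|\ell|$ and the Lipschitz constant of $\ell$.

Fix $0<\varepsilon<1$. Partition the sphere into finitely many Borel sets $A_j$ of diameter at most $\varepsilon$, and choose $\omega_j\in A_j$. Define

$$
\rho_j^\pm=\rho_n+\ell(\omega_j)\pm2\varepsilon e_n(1+\rho_n),\qquad
\mathcal E^\pm=\bigcup_j\{r\omega:\ \omega\in A_j,\ 0\le r<\rho_j^\pm\}.
$$

By (9), $\mathcal E^-\subset\mathcal E(\rho_n)\subset\mathcal E^+$ with probability tending to one. Each $\rho_j^\pm$ tends to $\rho$. So Lemma 2, applied to $\varphi$ restricted to each of the finitely many cones, gives

$$
(P_n-P)(\varphi;\mathcal E^\pm)=(P_n-P)\big(\varphi;B(\rho)\big)+o_P(n^{-1/2}).\tag{10}
$$

In polar coordinates,

$$
P(\varphi;\mathcal E^\pm)-P\big(\varphi;B(\rho_n)\big)=\sum_j\int_{A_j}\int_{\rho_n}^{\rho_j^\pm}\varphi(r\omega)\,g(r)\,dr\,\sigma(d\omega).\tag{11}
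$$

For $\omega\in A_j$, the signed length $\rho_j^\pm-\rho_n$ is within $3\varepsilon e_n(1+\rho_n)$ of $\ell(\omega)$. If $\rho<\infty$, the integrand is $\varphi(\rho\omega)g(\rho)+o_P(1)$ uniformly. If $\rho=\infty$, then (11) is $o_P(e_n)$ because $\Phi$ vanishes at infinity. In both cases, (11) is within $\{3\varepsilon\Phi(\rho)+o_P(1)\}e_n$ of $L(\varphi,\rho)$.

Since $P_n(\varphi;\mathcal E(\rho_n))$ lies between $P_n(\varphi;\mathcal E^-)$ and $P_n(\varphi;\mathcal E^+)$, adding (10) and (11) yields

$$
|Z_n(s)|\le\{3\varepsilon\Phi(\rho)+o_P(1)\}\,e_n.
$$

As $\varepsilon$ is arbitrary, the lemma follows. □

**Proof of Theorem 2** Put $r_n=(\gamma c_n)^{1/2}$ and $r_0=(\gamma c_0)^{1/2}$, and let $\varphi$ be $1$ or an entry of $x$ or $xx'$. If $c_0=\infty$, Lemma 3 applies by (H) and the finiteness of all moments. If $c_0<\infty$, multiply $\varphi$ by a continuous, compactly supported function equal to one on $B(r_0+1)$. With probability tending to one this changes no $Z_n(s)$, and the lemma again applies.

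For $0<y<1$, the set $\{s\ge0:w(s^2)>y\}$ is $[0,s_y)$ or $[0,s_y]$, with $s_y\le1$. Taking the ellipsoids open or closed accordingly,

$$
w_{in}=\int_0^1 I\{X_i\in\mathcal E(s_yr_n)\}\,dy .
$$

For every $K$, Lemma 3 and bounded convergence give $E\int_0^1\min\{|Z_n(s_y)|/e_n,K\}\,dy\to0$. Since $\sup_s|Z_n(s)|=O_P(e_n)$, it follows that $\int_0^1Z_n(s_y)\,dy=o_P(e_n)$. With $W_r(x)=w(\|x\|^2/r^2)$, this reads

$$
\frac1n\sum_iw_{in}\varphi(X_i)=P(W_{r_n}\varphi)+(P_n-P)(W_{r_0}\varphi)+\int_0^1L(\varphi,s_yr_0)\,dy+o_P(e_n).\tag{12}
$$

The jumps of $w$ do not matter on the right side, because spheres are $P$-null.

Odd moments of $\sigma$ vanish, while

$$
\int\omega\omega'\,d\sigma=\frac{\mathrm I}{p},\qquad
\int\omega\omega'\,(\omega'\Delta\omega)\,d\sigma=\frac{\operatorname{tr}(\Delta)\,\mathrm I+2\Delta}{p(p+2)}.
$$

Hence

$$
L(1,r)=\frac{rg(r)}p\,\theta,\qquad L(x,r)=\frac{rg(r)}p\,t,\qquad L(xx',r)=\frac{r^3g(r)}{p(p+2)}(\theta\,\mathrm I+\Delta).
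$$

For $f(r)=rg(r)$ or $r^3g(r)$, we have $\int_0^1f(s_yr_0)\,dy=\int_0^\infty w(r^2/r_0^2)f'(r)\,dr$. This is Fubini's theorem if $r_0<\infty$, and both sides vanish if $r_0=\infty$. So the averages $m_0,m_1,m_2$ in (12), for $\varphi=1,x,xx'$, satisfy

$$
\begin{aligned}
m_0&=a_1(\gamma c_n)+Y_0+o_P(e_n), & Y_0&=(P_n-P)W_{r_0}+a_2\theta,\\
m_1&=Y_1+o_P(e_n), & Y_1&=P_n(W_{r_0}x)+a_2t,\\
m_2&=a_3(\gamma c_n)\,\mathrm I+Y_2+o_P(e_n), & Y_2&=(P_n-P)(W_{r_0}xx')+a_4(\theta\,\mathrm I+\Delta).
\end{aligned}
$$

Each $Y_j$ is $O_P(e_n)$. By Lemma 1 and dominated convergence, $a_1(\gamma c_n)\to a_1$ and $a_3(\gamma c_n)\to a_3$ in probability. Moreover $a_1>0$, because $G(\gamma c_0)\ge1-\alpha_0>0$. Therefore

$$
t_{1n}=\frac{m_1}{m_0}=\frac{Y_1}{a_1}+o_P(e_n)
$$

and

$$
V_{1n}-\kappa(\gamma c_n)\,\mathrm I=\frac{m_2-\kappa(\gamma c_n)\,m_0\,\mathrm I}{m_0}-t_{1n}t_{1n}'=\frac{Y_2-\kappa(\gamma c_0)\,Y_0\,\mathrm I}{a_1}+o_P(e_n).
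$$

These are (6) and (7). □

**Proof of Corollary 1** Here $\gamma=1$, $c_0=\infty$ and $e_n=O_P(n^{-1/2})$. Also $a_2=a_4=0$ and $w_i=a_1=a_3=w(0+)$. Theorem 2 gives $t_{1n}=\bar X_n+o_P(n^{-1/2})$ and

$$
V_{1n}=\kappa(c_n)\,\mathrm I+(S_n-\mathrm I)+o_P(n^{-1/2}).
$$

Part 1 follows because $\kappa(c_n)\to1$ and $S_n-\mathrm I=O_P(n^{-1/2})$. For part 2, it suffices to show that $n^{1/2}\{1-\kappa(c_n)\}$ is not bounded in probability.

Fix $u\ge\eta$. Lemma 3 with $\varphi=1$ and the constant radius $\sqrt u$ gives

$$
G_n(u)-G_p(u)=(P_n-P)\big(B(\sqrt u)\big)+a_2(u)\,\theta+o_P(n^{-1/2}).
$$

Multiplied by $n^{1/2}$, the first term on the right is asymptotically $N(0,\tau^2)$, with $\tau^2=G_p(u)\{1-G_p(u)\}$. It therefore falls below $-\tau$ with limiting probability greater than $0.15$.

Since $a_2(u)$ is proportional to $u^{p/2}e^{-u/2}$, we have $a_2(u)/\tau\to0$ as $u\to\infty$. As $n^{1/2}\theta=O_P(1)$, we can fix $u$ so large that $a_2(u)\,n^{1/2}|\theta|\le\tau/4$ with probability at least $0.95$ for all large $n$. From $\alpha_n\ge G_p(u)-G_n(u)$ we conclude that

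$$
\liminf_n\Pr\big(n^{1/2}\alpha_n\ge\tau/2\big)\ge0.1.\tag{13}
$$

Next apply Lemma 3 with $\varphi=1$ and the radius $\sqrt{c_n}$. Since $G_n(c_n-)\le1-\alpha_n$ whenever $c_n>\eta$,

$$
1-G_p(c_n)=1-G_n(c_n-)+o_P(n^{-1/2})\ge\alpha_n+o_P(n^{-1/2}).\tag{14}
$$

Finally, for $v\ge p$,

$$
G_p(v)\{1-\kappa(v)\}=P\big(\|x\|^2/p-1;\ \|x\|^2\ge v\big)\ge(v/p-1)\{1-G_p(v)\}.
$$

Take $v=c_n$ and use (13) and (14). With probability at least $0.1-o(1)$,

$$
n^{1/2}\{1-\kappa(c_n)\}\ge(c_n/p-1)\,\tau/4 .
$$

The right side tends to infinity in probability. □
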